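\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\K}{\mathbf{K}}
\newcommand{\LP}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}_{\mathcal{L}}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\w}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{A Short Proof of the Representation Theorem for\\
System of Spheres-based Two Level Credibility-limited Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{two level credibility-limited revision} responds to a sentence in one of three
ways: it accepts the sentence, it only gives up its negation, or it changes nothing.
Garapa, Ferm\'e and Reis showed that, for a consistent belief set, a class of these
operators can be described equivalently by eleven postulates, by two level systems of
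spheres, and by an AGM revision together with two suitably constrained sets of credible
sentences. We give a short and complete proof of their theorem in its original
generality. Both levels of spheres are given by one explicit formula, and the theorem
follows from a cycle of three implications. No earlier representation theorem is used.
\end{abstract}

\section{Introduction}

\emph{Belief change} studies how an agent should adjust her beliefs when information
arrives. In the AGM model \cite{AGM85} the beliefs form a logically closed set of
sentences, and a \emph{revision} always ends with the input being believed.
\emph{Non-prioritized} models give up this requirement. In \emph{credibility-limited
revision} \cite{HFCF01}, for instance, the agent revises by credible inputs and ignores
the others.

Bonanno \cite{Bon19} and Garapa \cite{Gar22} added an intermediate response: an input may
be strong enough to dislodge its negation without being accepted itself. The resulting
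operators are called \emph{two level credibility-limited revisions} (two level CL
revisions, for short). Garapa, Ferm\'e and Reis \cite{GFR23} gave them a semantics in the
style of Grove \cite{Gro88}. Their main theorem says that, for a consistent belief set
$\K$, the operators $\odot$ obtained from this semantics also have an axiomatic
description and a description through AGM revisions. The proof they outline has four
implications. Two rest on a representation theorem from \cite{Gar22}. In another, two
families of spheres are specified implicitly, by separate lists of closure conditions.

In this paper we prove the same theorem by a shorter route. We use as spheres only the
sets
\[
S(\alpha)=\bigcup\{\w{\K\odot\delta}:\alpha\vdash\delta\},
\]
where $\w{A}$ is the set of possible worlds containing $A$. These sets come from Grove's
argument and have an auxiliary role in \cite{GFR23}. Taking them as the definition removes
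the need for the implicit families. One fact about them, Observation~\ref{key}(b), shows
at once that the spheres are nested, that smallest spheres exist, and that the first level
lies inside the second. We then pass from spheres to AGM revisions, and from these back to
the postulates. In this order each requirement of the theorem is verified just once, and
neither the theorem of \cite{Gar22} nor that of \cite{Gro88} is needed.

Section~\ref{back} fixes the notation. Section~\ref{tl} recalls the operators and
translates their postulates into statements about worlds. Section~\ref{sph} presents the
construction and the theorem. Section~\ref{rel} discusses earlier work, and
Section~\ref{conc} concludes. The proofs are given in full in the Appendix.

\section{Background}\label{back}

\subsection{Formal Preliminaries}

Let $\LP$ be a propositional language, of any cardinality, with the usual connectives. Let
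$Cn$ be a Tarskian consequence operation on $\LP$ that is supraclassical and compact and
has the deduction property. We write $\alpha\vdash\beta$ for $\beta\in Cn(\{\alpha\})$,
$A+\alpha$ for $Cn(A\cup\{\alpha\})$, and $\top$ for a tautology. A \emph{belief set} is a
set $A$ with $A=Cn(A)$. \textbf{Throughout, $\K$ is a consistent belief set.} An
\emph{operator} on $\K$ assigns a set of sentences to each sentence.

A \emph{world} is a maximal consistent subset of $\LP$, and $\M$ is the set of all worlds.
We put $\w{A}=\{w\in\M:A\subseteq w\}$ and $\w{\alpha}=\w{\{\alpha\}}$. A set
$X\subseteq\M$ \emph{meets} $\alpha$ if $X\cap\w{\alpha}\neq\emptyset$.

We use the following standard consequences of Lindenbaum's lemma without comment. The
connectives act on the sets $\w{\alpha}$ as Boolean operations, and $\alpha\vdash\beta$
iff $\w{\alpha}\subseteq\w{\beta}$. A set $A$ is consistent iff $\w{A}\neq\emptyset$. For
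belief sets $A$ and $B$,
\[
A=\bigcap\w{A},\qquad A\subseteq B\iff\w{B}\subseteq\w{A},\qquad
\w{A\cap B}=\w{A}\cup\w{B},\qquad \w{A+\alpha}=\w{A}\cap\w{\alpha}.
\]
For every $X\subseteq\M$, the set $\bigcap X$ is a belief set (with
$\bigcap\emptyset=\LP$), and $\neg\alpha\notin\bigcap X$ iff $X$ meets $\alpha$.

\subsection{AGM Revisions}

\begin{definition}[\cite{AGM85}]
An operator $\star$ on $\K$ is an AGM revision if, for all $\alpha$ and $\beta$:

\smallskip\noindent
\begin{tabular}{ll}
$(\star1)$ & $\K\star\alpha$ is a belief set;\\
$(\star2)$ & $\alpha\in\K\star\alpha$;\\
$(\star3)$ & $\K\star\alpha\subseteq\K+\alpha$;\\
$(\star4)$ & if $\neg\alpha\notin\K$, then $\K+\alpha\subseteq\K\star\alpha$;\\
$(\star5)$ & if $\alpha$ is consistent, so is $\K\star\alpha$;\\
$(\star6)$ & if $\vdash\alpha\leftrightarrow\beta$, then $\K\star\alpha=\K\star\beta$;\\
$(\star7)$ & $(\K\star\alpha)\cap(\K\star\beta)\subseteq\K\star(\alpha\vee\beta)$;\\
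$(\star8)$ & if $\neg\alpha\notin\K\star(\alpha\vee\beta)$, then
$\K\star(\alpha\vee\beta)\subseteq\K\star\alpha$.
\end{tabular}
\end{definition}

\subsection{Systems of Spheres}

\begin{definition}[\cite{Gro88}]
A system of spheres centred on $\w{\K}$ is a family $\Sp$ of subsets of $\M$, called
spheres, such that:

\smallskip\noindent
\begin{tabular}{ll}
$(\Sp1)$ & any two spheres are comparable under inclusion;\\
$(\Sp2)$ & $\w{\K}$ is a sphere and is included in every sphere;\\
$(\Sp3)$ & $\M$ is a sphere;\\
$(\Sp4)$ & if some sphere meets $\alpha$, then there is a smallest sphere that meets $\alpha$.
\end{tabular}
\end{definition}

\section{Two Level Credibility-limited Revisions}\label{tl}

In the next definition, $C_H$ holds the inputs of high credibility and $C_L$ those of low
credibility.

\begin{definition}[\cite{Bon19,Gar22}]\label{induced}
Let $\star$ be an AGM revision on $\K$ and let $C_H,C_L\subseteq\LP$ be disjoint. The two
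level CL revision induced by $\star$, $C_H$ and $C_L$ is given by
\[
\K\odot\alpha=\begin{cases}
\K\star\alpha & \text{if }\alpha\in C_H,\\
\K\cap(\K\star\alpha) & \text{if }\alpha\in C_L,\\
\K & \text{otherwise.}
\end{cases}
\]
\end{definition}

The theorem refers to the following properties of a set $D\subseteq\LP$
\cite{HFCF01,Gar22}.

\smallskip\noindent
\textbf{Credibility of logical equivalents:} equivalent sentences are both in $D$ or both
outside $D$.\\
\textbf{Single sentence closure:} if $\alpha\in D$ and $\alpha\vdash\beta$, then
$\beta\in D$.\\
\textbf{Element consistency:} every member of $D$ is consistent.\\
\textbf{Credibility lower bounding:} $\K\subseteq D$.\\
\textbf{Condition ($D$-$\star$):} if $\alpha\notin D$ and $\beta\in D$, then
$\neg\alpha\in\K\star\beta$.

\smallskip
The last condition says that, for $\beta\in D$, the set $\w{\K\star\beta}$ meets only
members of $D$.

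\subsection{The postulates in terms of worlds}

The first of the eleven postulates is \textbf{closure}: every $\K\odot\alpha$ is a belief
set. The other ten are listed below. We write
\[
F(\alpha)=\w{\K\odot\alpha}.
\]
Given closure, the facts of Section~\ref{back} make the two forms of each postulate
equivalent.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.6cm}p{5.6cm}p{5.6cm}}
\toprule
Postulate & Statement & In terms of worlds\\
\midrule
Weak relative success & $\alpha\in\K\odot\alpha$ or $\K\odot\alpha\subseteq\K$
 & $F(\alpha)\subseteq\w{\alpha}$ or $\w{\K}\subseteq F(\alpha)$\\
Inclusion & $\K\odot\alpha\subseteq\K+\alpha$
 & $\w{\K}\cap\w{\alpha}\subseteq F(\alpha)$\\
Consistency preservation & $\K\odot\alpha$ is consistent
 & $F(\alpha)\neq\emptyset$\\
Vacuity & If $\neg\alpha\notin\K$, then $\K+\alpha\subseteq\K\odot\alpha$
 & If $\w{\K}$ meets $\alpha$, then $F(\alpha)\subseteq\w{\K}\cap\w{\alpha}$\\
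Extensionality & If $\vdash\alpha\leftrightarrow\beta$, then $\K\odot\alpha=\K\odot\beta$
 & If $\w{\alpha}=\w{\beta}$, then $F(\alpha)=F(\beta)$\\
Strict improvement & If $\alpha\in\K\odot\alpha$ and $\vdash\alpha\to\beta$, then
 $\beta\in\K\odot\beta$
 & If $F(\alpha)\subseteq\w{\alpha}$ and $\alpha\vdash\beta$, then
 $F(\beta)\subseteq\w{\beta}$\\
N-persistence & If $\neg\beta\in\K\odot\beta$, then $\neg\beta\in\K\odot\alpha$
 & If $F(\alpha)$ meets $\beta$, then $F(\beta)$ meets $\beta$\\
N-recovery & $\K\subseteq(\K\odot\alpha)+\neg\alpha$
 & $F(\alpha)\subseteq\w{\K}\cup\w{\alpha}$\\
Disjunctive overlap
 & $(\K\odot\alpha)\cap(\K\odot\beta)\subseteq\K\odot(\alpha\vee\beta)$
 & $F(\alpha\vee\beta)\subseteq F(\alpha)\cup F(\beta)$\\
Disjunctive inclusion & If $\neg\alpha\notin\K\odot(\alpha\vee\beta)$, then
 $\K\odot(\alpha\vee\beta)\subseteq\K\odot\alpha$
 & If $F(\alpha\vee\beta)$ meets $\alpha$, then $F(\alpha)\subseteq F(\alpha\vee\beta)$\\
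\bottomrule
\end{tabular}
\end{center}

The rows for inclusion, vacuity, disjunctive overlap and disjunctive inclusion also
translate $(\star3)$, $(\star4)$, $(\star7)$ and $(\star8)$, respectively.

\section{System of Spheres-based Two Level Credibility-limited Revisions}\label{sph}

The semantics of \cite{GFR23} drops $(\Sp3)$ and singles out an inner segment of the
spheres.

\begin{definition}[\cite{GFR23}]\label{twolevel}
A two level system of spheres centred on $\w{\K}$ is a pair $(\Sp_i,\Sp)$ of families of
subsets of $\M$ such that:

(i) each family satisfies $(\Sp1)$, $(\Sp2)$ and $(\Sp4)$;

(ii) $\Sp_i\subseteq\Sp$;

(iii) $X\subseteq Y$ whenever $X\in\Sp_i$ and $Y\in\Sp\setminus\Sp_i$.

\noindent The smallest member of $\Sp$ that meets $\alpha$, when there is one, is denoted
by $S_\alpha$.
\end{definition}

\begin{definition}[\cite{GFR23}]\label{based}
An operator $\odot$ on $\K$ is a system of spheres-based two level CL revision if, for
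some two level system of spheres $(\Sp_i,\Sp)$ centred on $\w{\K}$ and all $\alpha$,
\[
\K\odot\alpha=\begin{cases}
\bigcap(S_\alpha\cap\w{\alpha}) & \text{if }S_\alpha\in\Sp_i,\\
\bigcap\bigl(\w{\K}\cup(S_\alpha\cap\w{\alpha})\bigr)
 & \text{if }S_\alpha\in\Sp\setminus\Sp_i,\\
\K & \text{if no member of $\Sp$ meets }\alpha.
\end{cases}
\]
\end{definition}

\subsection{The spheres of an operator}

Given an operator $\odot$ on $\K$, put
\[
H=\{\alpha:F(\alpha)\subseteq\w{\alpha}\},\qquad
C=\{\alpha:F(\alpha)\text{ meets }\alpha\},\qquad
S(\alpha)=\bigcup\{F(\delta):\alpha\vdash\delta\}.
\]
Thus $H$ consists of the inputs that the agent believes after receiving them, and $C$ of
those that she does not disbelieve after receiving them. Our spheres will be the sets
$S(\alpha)$ with $\alpha\in C$, and the inner spheres those with $\alpha\in H$. The
following observation contains the main step of the proof.

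\begin{observation}\label{key}
Let $\K$ be a consistent belief set and let $\odot$ satisfy the eleven postulates.

(a) If $S(\alpha)$ meets $\beta$, then there is a $\delta$ with $\alpha\vdash\delta$ such
that $F(\delta)$ meets $\beta$ and $F(\beta)\subseteq F(\delta)$.

(b) If $S(\alpha)$ meets $\beta$, then $\beta\in C$ and $S(\beta)\subseteq S(\alpha)$. If
in addition $\alpha\in H$, then $\beta\in H$.

(c) $S(\alpha)\cap\w{\alpha}=F(\alpha)\cap\w{\alpha}$ for every $\alpha$.
\end{observation}

\subsection{Representation theorem}

\begin{theorem}[{\cite[Theorem 1]{GFR23}}]\label{main}
For every consistent belief set $\K$ and every operator $\odot$ on $\K$, the following
statements are equivalent.
\begin{enumerate}
\item[(1)] $\odot$ satisfies closure, weak relative success, inclusion, consistency
preservation, vacuity, extensionality, strict improvement, N-persistence, N-recovery,
disjunctive overlap and disjunctive inclusion.
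\item[(2)] $\odot$ is a system of spheres-based two level CL revision.
\item[(3)] $\odot$ is induced by an AGM revision $\star$ on $\K$ and disjoint sets
$C_H,C_L\subseteq\LP$ with these properties: $C_L$ satisfies credibility of logical
equivalents and element consistency; $C_H$ satisfies element consistency, credibility
lower bounding and single sentence closure; and the conditions
\emph{($C_H\cup C_L$-$\star$)} and \emph{($C_H$-$\star$)} hold.
\end{enumerate}
\end{theorem}

\section{Related Works}\label{rel}

We indicate here what the proof takes from earlier work and where it departs from it.

\smallskip\noindent
- In \cite{Gro88}, AGM revisions were represented by systems of spheres, following the
semantics for counterfactuals of \cite{Lew73}. The unions $S(\alpha)$ go back to that
argument. Comparing two inputs through their disjunction, as in Observation~\ref{key}(a),
is a standard device in such proofs (see also \cite{KM91}). The operator $\star$ in our
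step from (2) to (3) is Grove's revision for $\Sp\cup\{\M\}$, and we include the usual
verification of its postulates.

\smallskip\noindent
- In \cite{HFCF01}, credibility-limited revision was introduced and modelled by spheres
that need not cover all worlds. In \cite{BFKP12}, it was studied in the framework of
\cite{KM91}. In \cite{BV26}, it was related to interval orders and biorders over a finite
set of atoms. These models have one level of credibility.

\smallskip\noindent
- In \cite{Bon19,Gar22}, the two level operators were defined, and in \cite{Bon22} they
were studied through choice structures and plausibility orders. Our sets $H$ and
$C\setminus H$ are the credible sets used in the representation theorem of \cite{Gar22}.

\smallskip\noindent
- In \cite{GFR23}, Theorem~\ref{main} was presented with a proof sketch. There $\Sp_i$ and
$\Sp$ are defined as the families of all sets satisfying certain closure conditions, and
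the conditions for $\Sp$ include an extra clause referring to $\Sp_i$. One must prove that
these families form a two level system, then that $S(\alpha)$ belongs to $\Sp$, and then
that it equals $S_\alpha$. The equivalence of (1) and (3) is obtained from \cite{Gar22}
with additional checks, and the implication from (2) to (1) is a further task. Our proof
dispenses with the implicit families, the appeal to \cite{Gar22}, and the separate
implication from (2) to (1). It also uses none of the derived postulates recorded in
\cite{GFR23}, such as regularity and disjunctive distribution.

\smallskip\noindent
- In \cite{GFR25}, the same authors gave a further construction of two level CL revisions
and studied maps between different kinds of these operators. We have not been able to
examine the proofs in that article, so our detailed comparison is with \cite{GFR23} only.

\section{Conclusion}\label{conc}

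For a consistent belief set, an operator satisfying the eleven postulates has an explicit
two level system of spheres. Each sphere collects the worlds that result from the
consequences of one input, and it is an inner sphere exactly when that input is accepted.
Once Observation~\ref{key} is available, the representation theorem of Garapa, Ferm\'e and
Reis follows by checking the definitions along a single cycle of implications.

\section{Appendix}

The postulates for $\odot$ are used in their form for worlds. Recall that
$\w{\K}\neq\emptyset$.

\begin{proof}[Proof of Observation~\ref{key}]
By extensionality, we may replace any argument of $F$ by an equivalent sentence.

(a) Choose $\gamma$ such that $\alpha\vdash\gamma$ and $F(\gamma)$ meets $\beta$, and put
$\delta=\gamma\vee\beta$. Then $\alpha\vdash\delta$ and $F(\gamma)$ meets $\delta$. By
N-persistence $F(\delta)$ meets $\delta$, so it meets $\beta$ or $\gamma$. If it meets
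$\gamma$, then it includes $F(\gamma)$ by disjunctive inclusion. So in both cases
$F(\delta)$ meets $\beta$, and disjunctive inclusion gives $F(\beta)\subseteq F(\delta)$.

(b) N-persistence gives $\beta\in C$. If $\beta\vdash\gamma$, then $S(\alpha)$ meets
$\gamma$, so $F(\gamma)\subseteq S(\alpha)$ by (a). Hence $S(\beta)\subseteq S(\alpha)$.

Now suppose that $\alpha\in H$ but $\beta\notin H$, and take $\delta$ as in (a). Weak
relative success for $\beta$ and strict improvement for $\delta$ give
\[
\w{\K}\subseteq F(\beta)\subseteq F(\delta)\subseteq\w{\delta}.
\]
So $\w{\K}$ meets $\delta$, and $F(\delta)\subseteq\w{\K}$ by vacuity. As $F(\delta)$
meets $\beta$, so does $\w{\K}$. Vacuity then gives $\beta\in H$, a contradiction.

(c) Clearly $F(\alpha)\subseteq S(\alpha)$. Conversely, let $\alpha\vdash\delta$ and
$w\in F(\delta)\cap\w{\alpha}$. Since $\delta$ is equivalent to
$\alpha\vee(\delta\wedge\neg\alpha)$, disjunctive overlap puts $w$ in $F(\alpha)$ or in
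$F(\delta\wedge\neg\alpha)$. In the second case $w\in\w{\K}$ by N-recovery, because
$w\notin\w{\delta\wedge\neg\alpha}$. Then $w\in F(\alpha)$ by inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]\hfill

\medskip\noindent\textbf{(1) to (2):}
Put
\[
\Sp=\{S(\alpha):\alpha\in C\},\qquad \Sp_i=\{S(\alpha):\alpha\in H\}.
\]
Consistency preservation gives $H\subseteq C$, so $\Sp_i\subseteq\Sp$. We check
$(\Sp1)$, $(\Sp2)$ and $(\Sp4)$ for both families, and then the remaining requirements.

$(\Sp1)$ Let $\alpha,\beta\in C$. As $F(\alpha)$ meets $\alpha\vee\beta$, so does
$F(\alpha\vee\beta)$, by N-persistence. This set is included in both $S(\alpha)$ and
$S(\beta)$. Hence $S(\alpha)$ meets $\beta$ or $S(\beta)$ meets $\alpha$, and the two
spheres are comparable by Observation~\ref{key}(b).

$(\Sp2)$ By inclusion and vacuity, $F(\delta)=\w{\K}$ for every tautology $\delta$. So
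$\top\in H$ and $\w{\K}=S(\top)\subseteq S(\alpha)$ for all $\alpha$.

$(\Sp4)$ If $\beta\in C$, then $S(\beta)$ meets $\beta$, since it includes $F(\beta)$.
Together with Observation~\ref{key}(b), this shows that some member of $\Sp$ meets $\beta$
iff $\beta\in C$, and that in this case $S_\beta=S(\beta)$. If a member of $\Sp_i$ meets
$\beta$, the same observation gives $\beta\in H$, so $S_\beta$ lies in $\Sp_i$ and is the
smallest such member.

\emph{The two levels.} If $\beta\in C$ and $S(\beta)\subseteq X\in\Sp_i$, then $X$ meets
$\beta$, so $\beta\in H$. Thus $S_\beta\in\Sp_i$ iff $\beta\in H$. Also, no member of
$\Sp\setminus\Sp_i$ is included in a member of $\Sp_i$. By $(\Sp1)$, this is condition
(iii) of Definition~\ref{twolevel}.

\emph{The operator.} By the definition of $H$, weak relative success and N-recovery,
\[
F(\beta)=\begin{cases}
F(\beta)\cap\w{\beta} & \text{if }\beta\in H,\\
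\w{\K}\cup(F(\beta)\cap\w{\beta}) & \text{if }\beta\notin H.
\end{cases}
\]
The set $F(\beta)\cap\w{\beta}$ equals $S_\beta\cap\w{\beta}$ if $\beta\in C$, by
Observation~\ref{key}(c), and is empty otherwise. Since $\K\odot\beta=\bigcap F(\beta)$ by
closure, we obtain the three cases of Definition~\ref{based}.

\medskip\noindent\textbf{(2) to (3):}
Let $\odot$ be given by $(\Sp_i,\Sp)$. Let $D$ be the set of sentences met by some member
of $\Sp$, let $C_H$ be the set of those met by some member of $\Sp_i$, and put
$C_L=D\setminus C_H$. Define
\[
\K\star\alpha=\bigcap(U_\alpha\cap\w{\alpha}),\qquad\text{where }
U_\alpha=\begin{cases}S_\alpha&\text{if }\alpha\in D,\\ \M&\text{otherwise.}\end{cases}
\]
If $X\in\Sp_i$ meets $\alpha$, then $S_\alpha\subseteq X$. Either $S_\alpha=X$ or the
inclusion is strict, and in the latter case (iii) rules out $S_\alpha\notin\Sp_i$. So
$S_\alpha\in\Sp_i$ iff $\alpha\in C_H$. Since $\bigcap(\w{\K}\cup Y)=\K\cap\bigcap Y$ for
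every set $Y$ of worlds, Definition~\ref{based} turns into the formula of
Definition~\ref{induced}.

\emph{The credible sets.} Both $C_H$ and $D$ satisfy element consistency and single
sentence closure by their definitions. So $C_L$ satisfies element consistency and
credibility of logical equivalents. The sphere $\w{\K}\in\Sp_i$ meets every member of
$\K$, so $\K\subseteq C_H$. If $\beta\in C_H$, then $U_\beta\in\Sp_i$ meets only members
of $C_H$, which gives ($C_H$-$\star$). The same argument with $\Sp$ and
$D=C_H\cup C_L$ gives ($C_H\cup C_L$-$\star$).

\emph{The AGM postulates.} Postulates $(\star1)$, $(\star2)$ and $(\star6)$ are immediate,
and $(\star5)$ holds because $U_\alpha$ meets $\alpha$ whenever $\alpha$ is consistent. If
$\w{\K}$ meets $\alpha$, then $U_\alpha=\w{\K}$ and $\K\star\alpha=\K+\alpha$; otherwise
$\K+\alpha=\LP$. This gives $(\star3)$ and $(\star4)$. A sphere that meets $\alpha$ or
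$\beta$ also meets $\alpha\vee\beta$, so $U_{\alpha\vee\beta}\subseteq U_\alpha\cap U_\beta$.
Hence
\[
U_{\alpha\vee\beta}\cap\w{\alpha\vee\beta}\subseteq
(U_\alpha\cap\w{\alpha})\cup(U_\beta\cap\w{\beta}),
\]
which gives $(\star7)$. Finally, if $\neg\alpha\notin\K\star(\alpha\vee\beta)$, then
$U_{\alpha\vee\beta}$ meets $\alpha$ and therefore includes $U_\alpha$. So
$U_\alpha\cap\w{\alpha}\subseteq U_{\alpha\vee\beta}\cap\w{\alpha\vee\beta}$, which gives
$(\star8)$.

\medskip\noindent\textbf{(3) to (1):}
Put $D=C_H\cup C_L$ and $R(\alpha)=\w{\K\star\alpha}$. \emph{Closure} follows from
$(\star1)$. \emph{Extensionality} follows from $(\star6)$, as $C_H$ and $C_L$ are closed
under equivalence. By Definition~\ref{induced}, $F(\alpha)$ is the union of at most two
parts:
\[
\w{\K},\text{ present iff }\alpha\notin C_H;\qquad\qquad
R(\alpha),\text{ present iff }\alpha\in D.
\]
Since $R(\alpha)\subseteq\w{\alpha}$, \emph{weak relative success} and \emph{N-recovery}
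hold. For $\alpha\in D$, element consistency and $(\star5)$ give $R(\alpha)\neq\emptyset$,
so $F(\alpha)$ meets $\alpha$. For $\alpha\notin D$ we have $F(\alpha)=\w{\K}$. This
proves \emph{consistency preservation}.

We have $\top\in\K\subseteq C_H$, and $R(\top)=\w{\K}$ by $(\star3)$ and $(\star4)$. So
($C_H$-$\star$) yields:
\begin{equation}\label{dag}
\text{if $\w{\K}$ meets $\alpha$, then }\alpha\in C_H.\tag{$\dagger$}
\end{equation}

\emph{Inclusion and vacuity.} If $\w{\K}$ meets $\alpha$, then
$F(\alpha)=R(\alpha)=\w{\K}\cap\w{\alpha}$ by \eqref{dag}, $(\star3)$ and $(\star4)$.
Otherwise both postulates are trivial.

\emph{Strict improvement.} If $\alpha\notin C_H$, then $F(\alpha)$ includes the non-empty
set $\w{\K}$, which does not meet $\alpha$ by \eqref{dag}. So
$F(\alpha)\subseteq\w{\alpha}$ iff $\alpha\in C_H$, and single sentence closure applies.

\emph{N-persistence.} If $F(\alpha)$ meets $\beta$, then one of its parts does. So
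$\beta\in D$, by \eqref{dag} or by ($D$-$\star$), and hence $F(\beta)$ meets $\beta$.

\emph{Disjunctive overlap.} Let $w\in F(\alpha\vee\beta)$. If $w$ comes from the part
$\w{\K}$, then $\alpha\vee\beta\notin C_H$. So $\alpha\notin C_H$ by single sentence
closure, and $w\in F(\alpha)$. Otherwise $\alpha\vee\beta\in D$ and
$w\in R(\alpha\vee\beta)$. By $(\star7)$ we may assume that $w\in R(\alpha)$, the case
$w\in R(\beta)$ being symmetric. Then $R(\alpha\vee\beta)$ meets $\alpha$, so
$\alpha\in D$ by ($D$-$\star$), and $w\in F(\alpha)$.

\emph{Disjunctive inclusion.} Let $F(\alpha\vee\beta)$ meet $\alpha$. If
$\alpha\vee\beta\in C_H$, then $F(\alpha\vee\beta)=R(\alpha\vee\beta)$, so $\alpha\in C_H$
by ($C_H$-$\star$), and $(\star8)$ gives
$F(\alpha)=R(\alpha)\subseteq F(\alpha\vee\beta)$. If $\alpha\vee\beta\notin C_H$, then
$\w{\K}$ does not meet $\alpha\vee\beta$, by \eqref{dag}. So the part
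$R(\alpha\vee\beta)$ is present and meets $\alpha$, and $(\star8)$ gives
\[
F(\alpha)\subseteq\w{\K}\cup R(\alpha)\subseteq\w{\K}\cup R(\alpha\vee\beta)
=F(\alpha\vee\beta).\qedhere
\]
\end{proof}

\end{document}
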